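# WHICH INTERACTION COSTS ALLOW GUARANTEED LOWER BOUNDS FOR THE QUADRATIC SEMI-ASSIGNMENT PROBLEM?

Claude

*Autonomous unpublished manuscript*

**Abstract -** We study the quadratic semi-assignment problem with positive interaction costs, arbitrary non-negative linear costs and any number of subsets. Let $K$ be the largest ratio between the middle and the smallest interaction cost within a triple of elements. We prove that a standard semidefinite relaxation is within a factor $O(K^{21})$ of the optimum. For a fixed interaction function it follows that, unless P=NP, a polynomial lower bound with a constant guarantee exists if and only if $K$ is bounded. When there are no linear costs, a closed form bound has guarantee $O(K)$, and this order is the best possible unless P=NP.

**Key Words:** *Quadratic semi-assignment problem - Lower bounds - Approximability - Semidefinite relaxation.*

## 1. Introduction

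In the Quadratic Semi-Assignment problem, $n$ elements are distributed among $m$ subsets, where $2\le m<n$. Placing element $i$ in subset $k$ costs $b_{ik}\ge0$, and placing $i$ and $j$ together costs $a_{ij}=a_{ji}>0$:

$$
\text{(QSA)}\qquad \text{Min}\Big\{\sum_k\sum_{i<j}a_{ij}x_{ik}x_{jk}+\sum_k\sum_i b_{ik}x_{ik}:\ \sum_kx_{ik}=1\ \ \forall i,\quad x_{ik}\in\{0,1\}\Big\}.
$$

All data are rational, and $v(P)$ is the optimal value of problem $P$. A lower bound $LB$ has *ratio* $\rho$ on a class of instances if $LB\le v(QSA)\le\rho\, LB$ throughout the class.

In general no polynomial bound has a constant ratio, unless P=NP [15]. Gallo, Moretti Tomasin and Sorato [9] obtained bounds $LB_1,LB_2,LB_3$ by counting the pairs which must share a subset, and observed that their behavior depends strongly on the range of the costs. Here we determine for which costs a guaranteed bound exists. The answer depends on the *local range*

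$$
K=\max\Big\{\frac{\min(a_{ih},a_{jh})}{a_{ij}}:\ i,j,h\text{ distinct}\Big\}.
$$

Costs in $[\alpha,\beta]$ have $K\le\beta/\alpha$. But $K$ may be small while the range is unbounded: if $a_{ij}=d_{ij}^{-s}$ for a metric $d$ and some $s>0$, as in interference models, then $K\le2^s$. Fixing elements in a search tree changes only the linear costs of the remaining ones, and cannot increase $K$.

The bounds of [9] have no finite ratio even for $K=1$. Take $m=2$, $b=0$, three elements with mutual cost $M>1$, and a fourth with cost 1 to each of them. Those bounds are at most 6, while $v(QSA)\ge M$.

The case $K=1$ satisfies the joint-winner property of Cooper and Živný [5], and is therefore polynomially solvable. Its connection with discrete convexity is explained in [11]. Costs of the form $d^{-s}$ have been studied for the selection of a single subset of given size [6]. The problem of selecting points from prescribed groups so as to maximize their smallest distance is treated in [1], [12] and [13]. In particular, Mestre, Trinh and Wirth [13] estimate its value within a factor 4 in polynomial time. That problem has neither a sum of interactions nor linear costs.

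Our main result, stated in Section 3 and proved in Sections 4 and 5, is a polynomial bound of ratio $O(K^{21})$ for arbitrary $n$, $m$ and $b$. We know of no earlier guarantee that depends on $K$ alone when $K>1$. Section 2 gives ratio $O(K)$ when $b=0$. Section 6 proves the converse results and completes the characterization. The letters $C_1,C_2,\dots$ denote absolute constants.

## 2. A simple bound

Let $LB_0=\sum_i\min_kb_{ik}$, as in [9], and let $\bar b=\frac1m\sum_{i,k}b_{ik}$. For each element $i$, sort its interaction costs as $a_{i(1)}\ge\dots\ge a_{i(n-1)}$, and discard the $m-1$ largest:

$$
\Psi=\frac1m\sum_i\sum_{h\ge m}a_{i(h)},\qquad LB_4=LB_0+\frac{\Psi}{6K}.
$$

**Proposition 2.1** $LB_4\le v(QSA)$.

*Proof.* Fix a partition and a threshold $t>0$. Let $N(i)=\{i\}\cup\{j:a_{ij}\ge t\}$. Any two elements of $N(i)$ have cost at least $t/K$. Let $e(j)$ count the other elements in the subset of $j$ whose cost with $j$ is at least $t/K$. For $j\in N(i)$, let $\nu(i,j)$ count the elements of $N(i)$ in the subset of $j$. Then $\nu(i,j)\le e(j)+1$.

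Let $P$ be the set of ordered pairs $(i,j)$ with $j\in N(i)$ and $\nu(i,j)\ge2$. At most $m$ elements $j\in N(i)$ have $\nu(i,j)=1$, so $\sum_i(|N(i)|-m)^+\le|P|$.

Consider first the pairs of $P$ with $\nu(j,i)\le\nu(i,j)$. If $j$ and the subset of $i$ are fixed, there are at most $\nu(j,i)\le e(j)+1\le2e(j)$ of them. For the other pairs, fix $i$ and the subset of $j$. There are at most $\nu(i,j)\le\nu(j,i)-1\le e(i)$ of them. Hence

$$
\frac1m\sum_i(|N(i)|-m)^+\le3\sum_je(j).
$$

Integrate over $t$. The left side gives $\Psi$, and the right side gives $6K$ times the quadratic cost of the partition. The linear cost is at least $LB_0$. ◊

We use the following result of Ashvinkumar and Kenney [2]. There is a constant $C_1$ such that every graph of maximum degree $\Delta\ge1$ has a random proper $(\Delta+1)$-coloring in which any $q$ given vertices receive given colors with probability at most $(C_1/\Delta)^q$.

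**Theorem 2.1** $v(QSA)\le\bar b+4C_1^2\Psi$. Hence $LB_4$ has ratio $O(K)$ whenever $\bar b\le K\,LB_0$, and in particular when $b=0$.

*Proof.* Join $i$ and $j$ if both have discarded $a_{ij}$. All degrees are at most $m-1$, and adding a disjoint complete graph on $m$ auxiliary vertices makes the maximum degree exactly $m-1$. Take the coloring of [2] and permute its colors uniformly at random. The expected linear cost is $\bar b$. Joined elements never share a color. Any other two do so with probability at most $mC_1^2/(m-1)^2\le4C_1^2/m$, and the costs of these pairs sum to at most $m\Psi$. ◊

## 3. A relaxed problem

When the linear costs are arbitrary, the subsets cannot be used evenly, and the counting must follow a fractional assignment. Let $U$ be the set of pairs $(i,k)$, and let $Y$ be a symmetric matrix indexed by $U$. We use the standard relaxation

$$
\text{(SR)}\qquad
\begin{aligned}
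\text{Min}\ &\sum_k\sum_{i<j}a_{ij}Y_{ik,jk}+\sum_k\sum_ib_{ik}x_{ik}\\
&\sum_kx_{ik}=1,\quad i=1,\dots,n,
\end{aligned}
$$

subject to

$$
Y-xx^T\text{ positive semidefinite},\qquad Y_{uu}=x_u,\qquad Y_{uv}\ge0\quad(u,v\in U).\tag{1}
$$

Taking $Y=xx^T$ for an integer $x$ shows that $LB_5=v(SR)$ is a lower bound.

The feasible set is bounded. It has the strictly feasible point $x_u=1/m$, $Y_{uv}=1/m^2$ $(u\ne v)$. The ellipsoid method therefore finds a rational feasible point within $\delta$ of the optimum, in time polynomial in the input size and in $\log(1/\delta)$. Since $v(QSA)\ge\min a_{ij}>0$, this precision suffices for our purposes.

We first show that the factor $K$ is attained up to one interaction per element.

**Theorem 3.1** $v(QSA)\le K\,LB_5+\frac12\sum_i\max_{j\ne i}a_{ij}$.

*Proof.* Let $(x,Y)$ be optimal and fix $t>0$. Let $n_t$ be the number of elements $i$ with $\max_ja_{ij}\ge t$. Form a graph on the pairs $(i,k)$ of these elements which have $x_{ik}>0$, joining $(i,k)$ to $(j,k)$ if $a_{ij}\ge t$. Let $N(u)$ be the closed neighborhood of $u$, and put

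$$
\mu_u=\sum_{w\in N(u)}x_w,\qquad F=\sum_ux_u\mu_u,\qquad z_w=\sum_{u\in N(w)}\frac{x_u}{\sqrt{\mu_u}}.
$$

Since $\sqrt{\mu_w/\mu_u}+\sqrt{\mu_u/\mu_w}\ge2$, we have $\sum_wx_w\sqrt{\mu_w}\,z_w\ge F$. By the Cauchy-Schwarz inequality and (1),

$$
F\le\sum_wx_wz_w^2\le\sum_wx_w\sum_{u,v\in N(w)}\frac{Y_{uv}}{\sqrt{\mu_u\mu_v}}\le n_t+2\sum_k\ \sum_{i<j:\,a_{ij}\ge t/K}Y_{ik,jk}.
$$

In the last step, the coefficient of $Y_{uv}$ is at most 1, and it vanishes unless $N(u)$ meets $N(v)$.

Now assign the elements independently according to $x$. The expected number of pairs with $a_{ij}\ge t$ which share a subset is at most $F/2$. Integration over $t$ gives the result. ◊

The additive term may be far larger than the optimum. The main theorem removes it.

**Theorem 3.2** For every instance, $LB_5\le v(QSA)\le C_2K^{21}LB_5$. A partition of expected cost at most $2C_2K^{21}LB_5$ can be found in expected polynomial time.

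We derive this from a statement about metric spaces. Let $U$ now be any finite set, partitioned into $n\ge2$ *groups*. A *transversal* contains one point from each group. We call $x(A)=\sum_{u\in A}x_u$ the *mass* of $A$.

**Theorem 3.3** Let $d$ be a metric on $U$, let $b_u\ge0$, and let $f:[0,\infty)\to[0,\infty)$ be non-increasing. Suppose that $(x,Y)$ satisfies (1) and that every group has mass 1. Then there is a random transversal $S$ with

$$
E\Big[\sum_{u\in S}b_u+\sum_{\{u,v\}\subseteq S}f(d(u,v))\Big]\le2\sum_ub_ux_u+C_3\sum_{\{u,v\}\subseteq U}Y_{uv}\,f\big(2^{-18}d(u,v)\big),
$$

where the pairs consist of distinct points. If the data are rational and $f$ is polynomially computable, $S$ can be sampled in expected polynomial time.

*Proof of Theorem 3.2.* Put $\kappa=\max(K,2)$, $\lambda_{ij}=\lceil\log_\kappa a_{ij}\rceil$ and $\delta_{ij}=2^{-\lambda_{ij}}$. The definition of $K$ gives $\delta_{ij}\le2\max(\delta_{ih},\delta_{jh})$. Under this condition, Frink's lemma [8] states that the shortest path metric $d$ for the lengths $\delta$ satisfies $\delta_{ij}/4\le d_{ij}\le\delta_{ij}$.

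Let $f(r)=\max\{a_{hl}:d_{hl}\ge r\}$, an empty maximum being 0. If $d_{hl}\ge2^{-18}d_{ij}$, then $\lambda_{hl}\le\lambda_{ij}+20$. Hence

$$
a_{ij}\le f(d_{ij})\le f(2^{-18}d_{ij})\le\kappa^{21}a_{ij}.
$$

Let the pairs $(i,k)$ with the same $i$ form a group. Give $(i,k)$ and $(j,k)$ distance $d_{ij}$. Give pairs with different second indices a common distance exceeding $2^{18}\max d_{ij}$, so that they contribute to neither side in Theorem 3.3. Applying that theorem to an optimal solution of SR gives the first assertion. A rational solution of value at most $2LB_5$ gives the second. ◊

To prove Theorem 3.3 we first select three points from each group, and then split them into three transversals. A close cluster of at most three points does no harm, since the splitting can separate it. The selection is arranged so that a close cluster of four points is always paid for by the relaxation.

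## 4. Selection of three points per group

### 4.1 A rounding lemma

An *assignment system* consists of *clients*, each owning some *options*. Option $e$ has a weight $z_e>0$ and a cost $\ell_e\ge0$, and the weights of each client sum to 1. Some options, the *hosts*, are partitioned into *slots* of weight at most 1. The other options are *guests*. A *selection* takes one option per client and at most one per slot.

The next proposition adapts the tree decomposition of Bansal and Sviridenko [3]. Duality is used to control the cost.

**Proposition 4.1** One can find, in polynomial time, disjoint sets of guests $Z_1,\dots,Z_q$ (possibly $q=0$), each of weight at least $1/4$, and at most two *candidates* in each slot, with the following property. Any choice of one guest from each $Z_j$ can be completed by candidates to a selection of cost at most $2\,\ell\cdot z$.

*Proof.* Minimize $\ell\cdot w$ over $w\ge0$, with total 1 for each client, total at most 1 in each slot, and $w_e\le2z_e$ for each guest. Let $w$ be an optimal vertex. Let $p_i$, $\pi_H\ge0$ and $\lambda_e\ge0$ be optimal multipliers of the three kinds of constraints. For an option $e$ of client $i$, we have $\ell_e\ge p_i-\pi_H$ if $e$ is in slot $H$, and $\ell_e\ge p_i-\lambda_e$ if $e$ is a guest. Equality holds when $w_e>0$.

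Put $P=\sum p_i-\sum\pi_H$ and $G=\sum\lambda_ez_e$. Then $P-2G=\ell\cdot w\ge0$, and so $\ell\cdot z\ge P-G\ge P/2$.

Call a slot *full* if its $w$-total is 1. Only full slots have $\pi_H>0$. Thus a selection which lies in the support of $w$ and uses every full slot costs at most $P\le2\,\ell\cdot z$. We construct selections of this kind.

The hosts in the support are edges between clients and slots. They form a forest, since $w$ could be perturbed in both directions along a cycle. Ignore isolated slots, and root each tree at a client. Delete every edge with $w_e\le1/2$ from a slot to one of its children. Each slot keeps its parent and at most one child.

A resulting component with $h$ clients has exactly $h-1$ slots of degree two. For any one client $i$ of the component, the other clients can be *matched toward* $i$: each takes the first edge of its path to $i$. This uses all the $h-1$ slots.

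If the component has a slot of degree one, assign the parent of that slot to it and match the other clients toward that parent. Such a component is *fixed*. Otherwise the component is *open*. Only its top client can have lost an edge, so its guests have $w$-total at least $h-\frac12-(h-1)=\frac12$. Those in the support form a set $Z_j$ of weight at least $1/4$. When a guest of $Z_j$ is chosen, the other clients are matched toward its owner.

It remains to use all the full slots. By Hall's theorem, the original forest has a matching $\mathcal M$ covering them. Suppose a full slot is neither in an open component nor used by a fixed client, and let $i$ be its partner in $\mathcal M$. If $i$ is fixed, release its present slot. Otherwise fix its component by matching toward $i$, and discard the corresponding set $Z_j$. In both cases give $i$ its edge of $\mathcal M$. Client $i$ never moves again, so the process ends after at most one step per client.

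The candidates are the edges used by fixed clients and the edges of the open components. ◊

### 4.2 Clusters and slots

We return to Theorem 3.3 and delete the points of zero mass. Let $\varepsilon=2^{-7}$ and $\eta=2^{-11}$. Write $B(u,r)$ for a closed ball, and define

$$
R(u)=\min\{r:x(B(u,r))\ge1+\varepsilon\},\qquad D(u)=B(u,\eta R(u)).
$$

Then $0<R(u)<\infty$ and $|R(u)-R(v)|\le d(u,v)$.

A point $u$ is *heavy* if $x(D(u))\ge\varepsilon$, and *light* otherwise. Two heavy points $u,v$ are *linked* if $D(u)$ meets $D(v)$. The connected components of this relation are the *clusters*.

**Proposition 4.2** If $u,v$ lie in a cluster $Q$, then $d(u,v)\le R(u)/2$. In particular, $x(Q)<1+\varepsilon$.

*Proof.* Let $u=u_0,u_1,\dots$ be a shortest chain of links from $u$ to $v$. If $d(u,u_j)\le R(u)/2$, then

$$
d(u_j,u_{j+1})\le\frac{2\eta R(u_j)}{1-\eta}\le4\eta R(u).
$$

By induction, $d(u,u_j)\le4\eta jR(u)\le R(u)/2$ for $j\le256$.

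Suppose the chain had at least 256 links. The 129 balls $D(u_0),D(u_2),\dots,D(u_{256})$ would be disjoint, with total mass at least $1+\varepsilon$. They would all lie in $B(u,\frac23R(u))$, against the definition of $R(u)$. ◊

We now define the hosts $H_Q$ of each cluster $Q$. Whenever a prescribed mass is needed, a point may be split into copies with the same group and location.

If $x(Q)\le1$, let $H_Q=Q$. Otherwise choose a center $c_Q\in Q$ and a radius $\sigma_Q$, the latter as small as possible, such that $x(Q\cap B(c_Q,\sigma_Q))>1/2$. Let $H_Q$ be the unit of mass of $Q$ nearest to $c_Q$, and call the rest of $Q$ its *surplus*. Then

$$
x(H_Q\cap B(c_Q,\sigma_Q))>1/2.\tag{2}
$$

The guests are the light points and the surplus points. Put

$$
\ell_u=\begin{cases}b_u+6f\big(d(u,c_Q)/21\big),&u\text{ in the surplus of }Q,\\ b_u,&\text{otherwise.}\end{cases}
$$

The *first system* has the groups as clients, weights $x$, costs $\ell$ and slots $H_Q$. Apply Proposition 4.1 to it, and call its candidates *anchors*. The slots of the second system will be built around the anchors.

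**Proposition 4.3** $H_Q$ can be partitioned into $H'_Q$ and $H''_Q$, each of mass at most $1/2$, with the following property. If $p\in H_Q$ is an anchor and $B(p,r)$ meets both parts, then $x(H_Q\cap B(p,3r))>1/2$.

*Proof.* If $x(H_Q)\le1/2$, leave one part empty. Otherwise, for each anchor $p_j$, let $\tau_j$ be the least radius with $x(H_Q\cap B(p_j,\tau_j))>1/2$. Put $N_j=\{u\in H_Q:d(u,p_j)<\tau_j/3\}$, and take $N_j=\emptyset$ for a missing anchor. Both sets have mass at most $1/2$.

If they are disjoint, put them in different parts. If they meet, and say $\tau_1\ge\tau_2$, then every point of their union is at distance less than $\tau_1$ from $p_1$. The union therefore fits in one part. Distribute the remaining mass within the two capacities.

A ball $B(p_j,r)$ which meets both parts contains a point of $H_Q\setminus N_j$. Hence $3r\ge\tau_j$. ◊

The *second system* has two clients for each group, each owning a copy of the group with weights $x$ and costs $\ell$. The two copies of $H'_Q$ form one slot, and the two copies of $H''_Q$ form another. Apply Proposition 4.1 to this system too.

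### 4.3 Choice of the guests

Two guests, located at $u$ and $v$, *conflict* if $d(u,v)\le\frac\eta4\min(R(u),R(v))$.

**Proposition 4.4** The guests which conflict with a given guest have total mass less than $\varepsilon$.

*Proof.* Let $A$ be the set of guests which conflict with $u$. Its diameter is at most $\eta R(u)/2$, and every $v\in A$ has $R(v)\ge R(u)/2$. Hence $A\subseteq D(v)$ for every $v\in A$. If some such $v$ is light, the claim follows. Otherwise $A$ lies in the surplus of a single cluster, and Proposition 4.2 applies. ◊

We need the constructive local lemma in the following form. Consider finitely many bad events $J$, determined by independent variables. Suppose that numbers $\xi_J\in(0,1)$ satisfy $\Pr(J)\le\xi_J\prod(1-\xi_{J'})$, the product being over the other bad events which share a variable with $J$. Then the algorithm of Moser and Tardos [14] avoids all bad events after at most $\sum\xi_J/(1-\xi_J)$ expected resamplings. By [10, Theorem 2.2], any event $F$ holds in the output with probability at most $\Pr(F)\prod(1-\xi_J)^{-1}$, the product being over the bad events which share a variable with $F$.

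Our variables are the sets $Z_j$ of both systems. Each chooses a guest with probability proportional to its weight. A guest $u$ has three copies, whose probabilities sum to at most $12x_u$. A bad event is the choice of two given conflicting guests by two different variables.

By Proposition 4.4, the bad events involving one variable have total probability at most $12\varepsilon$. Set $\xi_J=2\Pr(J)$. Over the bad events involving either of two given variables, $\prod(1-\xi_J)\ge1-48\varepsilon>1/2$. Thus the lemma applies.

Complete both selections as in Proposition 4.1, and let $W$ be the multiset of all the selected points. We have proved:

**Proposition 4.5** The random multiset $W$ has three members from each group, and:

i) its $\ell$-cost is at most $6\,\ell\cdot x$;

ii) its hosts in a cluster $Q$ are at most one anchor, from the first system, and at most one member of each of $H'_Q$ and $H''_Q$, from the second;

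iii) no two of its guests conflict;

iv) the expected number of its guests located at $u$ is at most $2(12x_u)$, and the expected number of ordered pairs of distinct guests located at $(u,v)$ is at most $2(12x_u)(12x_v)$.

## 5. Evaluation of the cost

For $A\subseteq U$, let $y(A)$ be the sum of $Y_{uv}$ over the unordered pairs of distinct points of $A$. Let $y[r]$ be the sum over all such pairs of $U$ with $d(u,v)\le r$. From (1),

$$
2y(A)\ge x(A)\,(x(A)-1).\tag{3}
$$

This is the pair count of [9], now available for every set $A$.

**Proposition 5.1** For every $t\ge0$, $\ \sum_{u:R(u)\le t}x_u\,x(B(u,t))\le516\,y[4t]$.

*Proof.* Scan the points with $R(u)\le t$ in non-increasing order of $x(B(u,t))$. Keep a point if its ball is disjoint from those of the points already kept. Each scanned point $u$ can be attached to a kept point $c$ with $d(u,c)\le2t$ and $x(B(u,t))\le x(B(c,t))$.

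Let $V_c$ be the set attached to $c$, and let $A_c$ be whichever of $V_c$ and $B(c,t)$ has the larger mass. The sum in question is at most $\sum_cx(A_c)^2$. Since $x(A_c)\ge1+\varepsilon$, inequality (3) gives $x(A_c)^2\le258\,y(A_c)$. The sets $A_c$ have diameter at most $4t$, and a pair lies in at most two of them. ◊

We now split $W$. For $r\ge0$, join the members of $W$ at distance at most $r$. The components obtained for all $r$, together with the singletons, form a laminar family. Its maximal sets with at most three members partition $W$. We call them *classes*.

Regard each member of $W$ as an edge between its group and its class. This bipartite multigraph has maximum degree 3, so by König's theorem its edges can be properly 3-colored. We obtain three transversals, none of which contains two members of a class. The whole method is as follows.

```
Procedure ROUND (x, S)
    begin
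        compute the clusters, the hosts and the costs ℓ;
        apply Proposition 4.1 to the first system;
        divide the hosts of each cluster around its anchors;
        apply Proposition 4.1 to the second system;
        choose non-conflicting guests and complete them to W;
        split W into three transversals which separate the classes;
        S := the cheapest of the three
    end;
```

*Proof of Theorem 3.3.* Only pairs in different classes can incur a cost. Call such a pair $\{u,v\}$ *narrow* if $\max(R(u),R(v))>2^{15}d(u,v)$, and *wide* otherwise.

*Narrow pairs.* Let $r=d(u,v)$. The component containing $u$ and $v$ at threshold $r$ has at least four members, since otherwise it would lie inside a class. Hence the pair belongs to a set $T$ of four members of $W$ with diameter at most $3r$. Every member $h$ of $T$ has

$$
\eta R(h)>2^{-11}(2^{15}-3)\,r\ge12r.\tag{4}
$$

By (4), two guests in $T$ would conflict, and all the hosts in $T$ are linked. By Proposition 4.5, $T$ consists of one guest $g$ and three hosts of one cluster $Q$: an anchor $p$, a member of $H'_Q$, and a member of $H''_Q$. Proposition 4.3 gives

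$$
x(H_Q\cap B(p,9r))>1/2.\tag{5}
$$

By (4), $D(g)$ contains $B(p,9r)$. So $g$ is heavy and linked to $p$. Being a guest, it lies in the surplus of $Q$.

By (5), $\sigma_Q\le9r$. Since $x(H_Q)=1$, the sets in (2) and (5) meet. Therefore $d(p,c_Q)\le18r$ and $d(g,c_Q)\le21r$, and the pair costs at most $f(d(g,c_Q)/21)$.

Charge the pair to $g$. All the pairs charged to $g$ lie among $g$ and the three hosts of $Q$, so there are at most six. The linear cost of $W$ and the cost of its narrow pairs thus total at most the $\ell$-cost of $W$, which is at most

$$
6\sum_ub_ux_u+36\sum_Q\ \sum_{u\text{ in the surplus of }Q}x_u\,f\big(d(u,c_Q)/21\big).\tag{6}
$$

For the given distribution of $W$, the remaining estimates are linear in $f$ and involve finitely many of its values. On these values $f$ is a non-negative combination of indicators of intervals $[0,r]$. So we may assume that $f$ is one such indicator.

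The inner sum in (6) is then $(x(A)-1)^+$, where $A=Q\cap B(c_Q,21r)$. By (3) this is at most $2y(A)$. The clusters are disjoint, so the second term of (6) is at most $72\,y[42r]$.

*Wide pairs.* Put $t=2^{15}r$. Both members of a wide pair at distance at most $r$ have $R\le t$.

For the analysis only, fix a point $h_Q$ in each cluster. Draw three *substitutes* from $D(h_Q)$, with probabilities proportional to $x$, independently of each other and of $W$. The balls $D(h_Q)$ are disjoint and have mass at least $\varepsilon$. So the expected number of substitutes at $u$ is at most $3x_u/\varepsilon$.

Consider the guests of $W$ together with all the substitutes. By Proposition 4.5 iv), the expected number of ordered pairs of distinct members located at $(u,v)$ is at most $2(12+3/\varepsilon)^2x_ux_v$.

Replace the hosts of $W$ by distinct substitutes of their clusters. By Proposition 4.2, a host $u$ moves by at most $\frac12R(u)+\frac32\eta R(u)\le\frac23R(u)$. A wide pair at distance at most $r$ thus becomes a pair $(u',v')$ with $R(u')\le2t$ and $d(u',v')\le r+\frac43t\le2t$. By Proposition 5.1, the expected number of these pairs is at most

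$$
2(12+3/\varepsilon)^2\sum_{u:R(u)\le2t}x_u\,x(B(u,2t))\le C_4\,y[8t]=C_4\,y[2^{18}r].
$$

Add the estimates and take the cheapest of the three transversals. This proves the inequality with $C_3=(72+C_4)/3$. The resampling takes expected polynomial time, and every other step is polynomial. ◊

## 6. Limits to polynomial bounds

An *interaction function* is a symmetric function $c$ with positive rational values on $X\times X$, where $X$ is any non-empty set of types. Let QSA($c$) be the class of instances in which each element $i$ has a type $\theta_i$ and $a_{ij}=c(\theta_i,\theta_j)$. Types may be repeated, $m$ and $b$ are arbitrary, and the costs are given explicitly. Put

$$
K(c)=\sup_{s,t,w\in X}\frac{\min(c(s,t),c(s,w))}{c(t,w)}.
$$

**Theorem 6.1** Assume P≠NP. There is a constant $\gamma>0$ such that:

i) for every $c$, no polynomial lower bound for QSA($c$) has a ratio less than $1+\gamma(K(c)-1)$;

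ii) for every rational $\kappa>1$, no polynomial lower bound has a ratio less than $1+\gamma(\kappa-1)$ on the instances with $b=0$ and $K\le\kappa$.

*Proof.* Consider formulas with $M$ clauses, each on three distinct variables, in which every variable occurs five times. Feige [7] showed that, for some $\epsilon_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\epsilon_0M$ clauses. We take $\gamma=\epsilon_0/120$.

For each variable create ten subsets $T_1,F_1,\dots,T_5,F_5$, with indices modulo 5, and ten *ring* elements. Element $s_j$ is *allowed* in $T_j$ and $F_j$, and element $t_j$ in $F_j$ and $T_{j+1}$. For each clause create one element. If the clause contains the $j$-th occurrence of a variable, this element is allowed in that variable's $T_j$ or $F_j$, according as the occurrence is positive or negative. There are $m=6M$ subsets and $m+M$ elements.

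If the elements of a ring occupy distinct allowed subsets, then its $t_j$ occupy either all the $T$'s or all the $F$'s. This defines a truth value. A clause element in an allowed subset of such a ring is with some $t_j$ exactly when its literal is true.

i) Choose types with $\min(c(s,t),c(s,w))=\kappa\alpha$, where $\alpha=c(t,w)$ and $\kappa>1$. Give type $s$ to the $s_j$, type $t$ to the $t_j$, and type $w$ to the clause elements. Allowed placements cost 0 and the others cost $\kappa\alpha M$.

A satisfiable formula gives cost $\alpha M$. A partition with only allowed placements has at least $M$ pairs sharing a subset, and each such pair has two different letters among $s,t,w$. If $q$ of these pairs contain some $s_j$, the cost is at least $\alpha M+(\kappa-1)\alpha q$.

At most $q$ rings contain such a pair. Every other ring defines a truth value which satisfies the clauses placed in it. So at most $5q$ clauses are violated. In the negative case the optimum is therefore at least $\alpha M(1+(\kappa-1)\epsilon_0/5)$. Now let $\kappa$ approach $K(c)$.

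ii) Add one *marker* element for each subset, and set $b=0$. Give cost 1 to a marker and an element allowed in its subset. Give cost 1 also to a $t_j$ and a clause element which have a common allowed subset. All other pairs cost $\kappa$, so $K\le\kappa$.

There are $2m+M$ elements, so every partition has at least $m+2M=8M$ pairs sharing a subset. A satisfiable formula gives cost exactly $8M$.

Suppose a partition has $q$ pairs of cost $\kappa$, and delete one element from each of them. Every part now has at most one marker and at most two other elements, and at most $q$ parts have no marker. Identify each part which has a marker with that marker's subset. Then all but $3q$ of the original elements are in allowed subsets, and no $s_j$ among them is with another of them. As before, at most $15q$ clauses are violated. In the negative case the cost is at least $8M+(\kappa-1)\epsilon_0M/15$. ◊

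**Theorem 6.2** Assume P≠NP, and let $c$ be any interaction function.

i) If $K(c)=1$, then QSA($c$) is solvable in polynomial time [5].

ii) If $1<K(c)<\infty$, then $LB_5$ has ratio at most $C_2K(c)^{21}$ on QSA($c$), but polynomial bounds cannot have ratios arbitrarily close to 1.

iii) If $K(c)=\infty$, then no polynomial bound has a constant ratio on QSA($c$).

*Proof.* Every instance of QSA($c$) has $K\le K(c)$. When $K=1$ the joint-winner property of [5] holds. The other assertions follow from Theorems 3.2 and 6.1. ◊

## 7. Conclusions

Assuming P≠NP, the results can be read as follows:

i) for a given interaction function, the existence of a polynomial bound with a constant ratio is decided by its triples of costs;

ii) whenever such a bound exists, the single relaxation SR provides one;

iii) without linear costs, the best ratio for local range $K$ has order exactly $K$, and $LB_4$ attains it.

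For arbitrary linear costs we have not determined the best exponent of $K$, which lies between 1 and 21. Nor have we shown that the best ratio tends to 1 with $K$. The constant $C_2$ obtained here is very large, so Theorem 3.1 is the more informative estimate when each element has many comparable interactions.
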